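\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}_c}
\DeclareMathOperator{\spt}{spt}

\title[Contractions and the Reduced Cost]{Contractions and the Reduced Cost in Transport and Concentration Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the minimum of a transport cost from $\nu$ plus a local convex functional increases when $\nu$ is replaced by a $1$-Lipschitz image of itself. For the quadratic congestion cost we prove that it does in the plane, with a sharp bound on the increase. It also does up to dimension four for a class of integrands containing $u^m$, $m\geq2$, and in every dimension $d$ for contractions obtained by a motion in $\R^{d+2}$. As an example we prove Lieb's monotonicity conjecture for Thomas--Fermi molecules along contracting motions, and its first part for arbitrary contractions of up to six nuclei.
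\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

This paper is about the competition between the three terms of the problem
$$\min_{\mu,\nu}\ T(\mu,\nu)+F(\mu)+G(\nu),$$
surveyed by Santambrogio in \cite{San}. In the urban planning models of \cite{ButSan} and \cite{CarSan} the probability measures $\mu$ and $\nu$ describe residents and services. The term $T$ is a transport cost, $G$ rewards the concentration of services, and
$$F(\mu)=\begin{cases}\int f(u)\,dx&\text{ if }\mu=u\,dx,\\ +\infty&\text{ otherwise}\end{cases}$$
accounts for crowding. For us $f:[0,+\infty)\to[0,+\infty]$ will be any convex, l.s.c.\ and superlinear function with $f(0)=f'(0)=0$. The condition $f'(0)=0$ is only a normalization when $f'(0)$ is finite.

In \cite{San} the role of $G$ is made precise: it is called \emph{concentration-preferring} if $G(t_\sharp\nu)\leq G(\nu)$ for all $1$-Lipschitz maps $t$. We give a name to the opposite property.

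\begin{defi}
A functional $H$ is \emph{concentration-penalizing} if $H(t_\sharp\nu)\geq H(\nu)$ whenever $\nu\in\pical(\R^d)$ has compact support and $t:\spt\nu\to\R^d$ is $1$-Lipschitz.
\end{defi}

We work in the whole space because such a functional must be invariant under rigid motions. The functional $F$ is an example, since $t$ does not increase volumes. However, $F$ acts on the residents, and the term which really competes with $G$ is the \emph{reduced cost}
$$R(\nu)=\inf_{\mu\in\pical(\R^d)}\ T(\mu,\nu)+F(\mu).$$
Our question is whether $R$ is concentration-penalizing: \emph{if no two services get farther apart, and the residents resettle optimally, can the residents be better off?} There is no obvious competitor, since one would have to pull a measure back through $t$. We consider the two costs suggested in \cite{San} for urban planning.
\begin{itemize}
\item For $T=\frac12W_2^2$ (\emph{Wasserstein}), duality turns the question into one on unions of balls. A theorem of Bezdek and Connelly then shows that $R$ is concentration-penalizing for $d\leq4$ (Theorem \ref{wass}).
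\item For $T=\frac12\|\mu-\nu\|^2_{\dot H^{-1}}$ (\emph{congestion}), $R$ is the energy of the semilinear equation $-\Delta\phi+(f^*)'(\phi)=\nu$. If $f$ is quadratic, this is an interaction energy with a decreasing kernel and there is nothing to prove. For other $f$ no such formula is available.
\end{itemize}
The congestion case is our main subject. In Theorem \ref{main} we prove that $R(t_\sharp\nu)\geq R(\nu)$ in each of the following situations:
\begin{itemize}
\item $d\leq2$, for every $f$ and every $1$-Lipschitz $t$;
\item $d\leq4$, for every $1$-Lipschitz $t$, if $(f^*)'$ is concave on $(0,+\infty)$, as happens for $f(u)=u^m$ with $m\geq2$ and for the density constraint $u\leq1$;
\item any $d$ and any $f$, if $t$ is obtained by a contracting motion in $\R^{d+2}$.
\end{itemize}
In the first and third situations $R$ increases by no more than the Coulomb energy of $\nu$ does. The reason is that, although the equation is nonlinear, the forces it exerts on the particles of $\nu$ are sums of repulsive central pair forces, each bounded by the Coulomb force. For $d\geq3$ the cases not listed remain open, and we do not treat the branching cost of \cite{San}.

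We have not found this question in the literature, but one instance of it has a history. For $d=3$, $f(u)=u^{5/3}$ and atomic $\nu$, removing the self-energies from $R$ gives the Thomas--Fermi energy of a molecule. Teller \cite{Tel} showed that such molecules do not bind, and Lieb \cite[Section IV]{Lie81} conjectured that their energy decreases whenever all the internuclear distances increase. The results known to us concern special displacements: uniform dilations of neutral molecules (Benguria and Lieb \cite{BenLie}), and two nuclei or certain particular motions of several nuclei (Bal\'azs \cite{Bal}, Benguria \cite{Ben}). For the one-electron Schr\"odinger equation, the electronic energy is monotone under all contractions \cite{Lie82}. In Section \ref{sec4} we treat all contracting motions in $\R^5$, for ions as well as for neutral molecules.

Several ideas are borrowed. Writing a derivative as a signed combination of the derivatives of mutual distances, and gaining two dimensions for the motion, is the strategy of Csik\'os \cite{Csi} and of Bezdek and Connelly \cite{BezCon} for the Kneser--Poulsen conjecture. Aishwarya and Li \cite{AisLi} have recently treated local functionals of the Gaussian convolution of $\nu$, and in their work too an extra sign condition on the integrand gives two more dimensions. Our functional $J_1$ is suggested by the dimensional reduction of Parisi and Sourlas \cite{ParSou} for elliptic equations with a random source (see \cite{ADG} for rigorous results), although we need nothing from that theory. The new tool is the gradient identity of Lemma \ref{split}, which gives both the reduction and the pair forces.

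\section{Preliminaries on Contractions and Duality}\label{sec2}

We identify $\R^d$ with $\R^d\times\{0\}\subset\R^n$ for $n\geq d$.

\begin{defi}
A map $t$ from a subset of $\R^d$ to $\R^d$ is \emph{realizable in $\R^n$} if, for any finitely many points $y_1,\dots,y_N$ of its domain, there are Lipschitz curves $y_i(\cdot):[0,1]\to\R^n$ from $y_i$ to $t(y_i)$ such that all the distances $|y_i(\tau)-y_j(\tau)|$ are nonincreasing.
\end{defi}

Every $1$-Lipschitz map is realizable in $\R^{2d}$, through the smooth curves
\begin{equation}\label{leap}
y_i(\tau)=\Big(\frac{y_i+t(y_i)}2+\cos(\pi\tau)\frac{y_i-t(y_i)}2,\ \sin(\pi\tau)\frac{y_i-t(y_i)}2\Big),
\end{equation}
along which the squared distances are affine in $\cos(\pi\tau)$; see \cite{Ale} and \cite[Lemma 1]{BezCon}. We also recall \cite[Theorem 1]{BezCon}: if the centers of finitely many balls of $\R^n$, with arbitrary radii, are moved to new positions in $\R^n$ by a piecewise smooth motion in $\R^{n+2}$ with nonincreasing distances, then the volume of their union does not increase. This is enough for the Wasserstein case.

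\begin{teo}\label{wass}
If $T=\frac12W_2^2$ and $d\leq4$, then $R$ is concentration-penalizing.
\end{teo}
\begin{proof}
Set $\Sigma=\spt\nu$ and $f^*(p)=\sup_{u\geq0}(pu-f(u))$, a finite convex function vanishing for $p\leq0$. For a finite measure $\eta\geq0$ on $\Sigma$, let $\Lambda_t(\eta)$ be the infimum of $\int\frac12|x-t(y)|^2d\Gamma+F(\mu)$ over the measures $\Gamma\geq0$ on $\R^d\times\Sigma$ with second marginal $\eta$, where $\mu$ is the first marginal. Then $R(t_\sharp\nu)=\Lambda_t(\nu)$. The functional $\Lambda_t$ is convex, and it is weakly l.s.c.\ because plans of bounded mass and cost are tight. Its Legendre transform at $\psi\in C(\Sigma)$ is
$$\Lambda_t^*(\psi)=\int f^*(\Psi_t)\,dx,\qquad \Psi_t(x)=\max_{y\in\Sigma}\Big(\psi(y)-\frac12|x-t(y)|^2\Big).$$
It is therefore sufficient to show $\Lambda_t^*\leq\Lambda_{id}^*$.

Now $f^*$ is a positive superposition of the functions $(p-c)_+$ with $c\geq0$. Moreover $2\pi\int(\Psi_t-c)_+dx$ is the volume of the union of the open balls of $\R^{d+2}$ with centers $t(y)$ and radii $\sqrt{2(\psi(y)-c)_+}$. We approximate by finite unions and apply the quoted theorem with $n=d+2$ to the motion \eqref{leap}, which is allowed since $2d\leq d+4$.
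\end{proof}

In the rest of the paper $T$ is the congestion cost
$$T(\mu,\nu)=\sup_{\phi\in\Lip}\ \int\phi\,d(\nu-\mu)-\frac12\int|\nabla\phi|^2,$$
where $\Lip$ is the space of compactly supported Lipschitz functions on $\R^d$. Equivalently, $T$ is the least value of $\frac12\int|v|^2$ among traffic flows with $\nabla\cdot v=\mu-\nu$. In view of ions we also set, for $\lambda>0$,
$$R_\lambda(\nu)=\inf\big\{T(\mu,\nu)+F(\mu)\ :\ \mu\geq0,\ \mu(\R^d)\leq\lambda\big\}.$$
For a nonnegative nondecreasing function $g$ on $[0,+\infty)$ we write $\Phi(p)=\int_0^pg$ and
$$E_g(\nu)=\sup_{0\leq\phi\in\Lip}\ \int\phi\,d\nu-\int\Big(\frac12|\nabla\phi|^2+\Phi(\phi)\Big).$$
Finally, $h$ is the right derivative of $f^*$ and $h_c=h(\cdot-c)$.

\begin{lem}\label{dual}
For $\nu\in\pical(\R^d)$ we have $R_\lambda(\nu)=\sup_{c>0}\,(E_{h_c}(\nu)-c\lambda)$ and $R(\nu)=R_1(\nu)=E_h(\nu)$.
\end{lem}
\begin{proof}
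The restriction of $F$ to nonnegative measures of mass at most $\lambda$ is convex and weakly-$*$ l.s.c. Using a Lagrange multiplier for the mass, its Legendre transform on $C_0(\R^d)$ is the Lipschitz functional $\phi\mapsto\inf_{c\geq0}\,(c\lambda+\int f^*(\phi-c))$. By continuity it does not matter whether $c=0$ is included. The Fenchel--Rockafellar theorem \cite[Theorem 1.9]{Vil} gives the first formula, where we may take $\phi\geq0$ because $\phi_+$ is at least as good as $\phi$. Testing with $(\phi-c)_+$ gives $E_{h_c}(\nu)-c\leq E_h(\nu)$, and so $R_1=E_h$.

It remains to prove $R\leq R_1$. Let $\mu=u\,dx$ have finite cost and mass at most $1$. If $d\leq2$ there are $\phi_j\in\Lip$ with $0\leq\phi_j\leq1$, $\phi_j\to1$ and $\int|\nabla\phi_j|^2\to0$, so that $T<+\infty$ forces the mass to be $1$. If $d\geq3$ we add the missing mass, with constant density $\ve$, on a subset of $\{u\leq\ve\}$. This increases $F$ by at most $f(2\ve)/\ve\to0$, and the added density tends to $0$ in $L^{2d/(d+2)}\subset\dot H^{-1}$.
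\end{proof}

We call $g$ \emph{regular} if $g\in C^\infty(\R)$, $g(0)=0$, $\inf g'>0$ and $g''$ has compact support. For such a $g$ and $0\leq\rho\in L^2$, the supremum defining $E_g(\rho)$ may be taken over $H^1$. It is attained at the unique $H^1$ solution of $-\Delta\phi+g(\phi)=\rho$, and it is continuous with respect to $\rho\in L^2$. We set $\gamma_\ve(x)=(4\pi\ve)^{-d/2}e^{-|x|^2/4\ve}$.

\begin{lem}\label{approx}
Let $c\geq0$.
\begin{enumerate}
\item[(a)] For $\nu\in\pical(\R^d)$ we have $E_{h_c}(\nu*\gamma_\ve)\to E_{h_c}(\nu)$ as $\ve\to0$.
\item[(b)] There are regular functions $g_{\delta,j}$ such that
$$\lim_{\delta\to0}\lim_{j\to\infty}E_{g_{\delta,j}}(\rho)=E_{h_c}(\rho)$$
for every probability density $\rho\in L^2$. They may be taken concave on $\R$ if $c=0$ and $h$ is concave on $(0,+\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
Averaging over the translates of a test function gives $E_{h_c}(\nu*\gamma_\ve)\leq E_{h_c}(\nu)$, and (a) follows by lower semicontinuity.

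For (b), first replace $f$ by $f+\delta u^2/2$. This replaces $\Phi=f^*(\cdot-c)$ by $\Phi_\delta(p)=\min_q\,(\Phi(q)+(p-q)^2/2\delta)\leq\Phi(p)$. The minimizer $q(p)$ is nondecreasing and $1$-Lipschitz, with $q(0)=0$. Setting $g_\delta=\Phi_\delta'$ and testing with $q(\phi)$ we get
$$E_{h_c}(\rho)\leq E_{g_\delta}(\rho)\leq E_{h_c}(\rho)+\frac\delta2\int\rho^2.$$
The function $g_\delta$ is nondecreasing and Lipschitz, and $g_\delta(0)=0$. Its graph is the image of the graph of $\partial\Phi$ under $(p,u)\mapsto(p+\delta u,u)$, so concavity on $(0,+\infty)$ is preserved.

Next, $g_\delta$ is a locally uniform limit on $[0,+\infty)$ of regular functions with $g_{\delta,j}\geq g_\delta$ there. To build them, take nondecreasing piecewise affine majorants with finitely many pieces, vanishing at $0$ and concave if $g_\delta$ is. Then extend the first piece to the left, add $p/j$, and mollify symmetrically at a small enough scale. We have $E_{g_{\delta,j}}\leq E_{g_\delta}$, and the value of each test function converges. Hence $E_{g_{\delta,j}}\to E_{g_\delta}$.
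\end{proof}

We end with some standard facts on $A=-\Delta+V$ in $\R^n$, where $0<a\leq V\leq b$. The operator $K_a=(-\Delta+a)^{-1}$ is the convolution with a positive, exponentially decaying kernel of integral $1/a$. Thus
$$A^{-1}=\sum_{l\geq0}\big(K_b(b-V)\big)^lK_b$$
converges on every $L^p$, $1\leq p\leq\infty$, and gives the unique distributional solution in $L^1+L^\infty$. It is symmetric and maps $L^2$ into $H^2$. On nonnegative functions it is nonincreasing in $V$ and satisfies $0\leq A^{-1}\leq K_a$ pointwise.

\section{Monotonicity for the Congestion Case}\label{sec3}

We will express $E_g$ as the value of a new variational problem in dimension $n=d+2k$, with $k\in\{1,2\}$, and then move the points in $\R^n$. In the next four lemmas $g$ is regular and $a=\inf g'$. \emph{When $k=2$ we also assume that $g$ is concave and $d\leq4$.}

Fix masses $m_1,\dots,m_N>0$. For $\y=(y_1,\dots,y_N)\in(\R^n)^N$ and $x\in\R^n$ set
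$$\rho_i(x)=m_i(4\pi)^{-d/2}e^{-|x-y_i|^2/4},\qquad\rho=\sum_i\rho_i,$$
so that
\begin{equation}\label{gauss}
\nabla\rho_i=-\tfrac12(x-y_i)\rho_i.
\end{equation}
To each $U\in H^{k+1}(\R^n)$ we associate $P\in H^{k-1}(\R^n)$ through
\begin{equation}\label{state}
-\Delta U+g(U)=\rho+kP.
\end{equation}
Conversely, each $P$ determines a unique $U$, which increases with $P$ and satisfies $\|U\|_{H^{k+1}}\leq C\|\rho+kP\|_{H^{k-1}}$. We define
\begin{align*}
J_1(U,\y)&=\int_{\R^n}\Big(\rho U-\frac12P^2\Big),\\
J_2(U,\y)&=\int_{\R^n}\Big(\rho(U+2P)-|\nabla P|^2-g'(U)P^2\Big),
\end{align*}
and $M_k(\y)=\sup_UJ_k(U,\y)$. We will need neither concavity of $J_k$ nor uniqueness of its maximizers.

\begin{lem}\label{exist}
The supremum is attained and $M_k$ is Lipschitz. Let $U$ be a maximizer and $A=-\Delta+g'(U)$. If $k=1$, then $AP=\rho$. If $k=2$, there is a function $Q$ such that
\begin{equation}\label{EL}
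AP=\rho+Q,\qquad AQ=\rho+\beta P,\qquad\text{where }\beta=-g''(U)P\geq0.
\end{equation}
The functions $U$, $P$ and $Q$ are nonnegative and belong to $H^m(\R^n)$ for every $m$.
\end{lem}
\begin{proof}
We have $J_k\geq0$ when $P=0$. In general $J_k\leq C(1+\|P\|_2)-C^{-1}\|P\|^2_{H^{k-1}}$, with $C$ independent of $\y$. So $U$ may be restricted to a fixed ball of $H^{k+1}$. On this ball the functions $J_k(U,\cdot)$ are uniformly Lipschitz, and hence $M_k$ is Lipschitz. Along a subsequence of a maximizing sequence, $U$ converges weakly and a.e., while $P$ converges weakly in $H^{k-1}$, and also a.e.\ if $k=2$. Equation \eqref{state} passes to the limit, and weak semicontinuity and Fatou's lemma give a maximizer.

Let $k=1$. A variation $v\in H^2$ of $U$ produces the variation $Av$ of $P$, so $\int(\rho v-PAv)=0$. Hence $P=A^{-1}\rho$, which is nonnegative and bounded.

Let $k=2$. Replacing $P$ by $|P|$ increases $U$ and therefore decreases $g'(U)$. Since $\rho>0$, this strictly increases $J_2$ unless $P\geq0$. So $P\geq0$ and $\beta\geq0$. For $\zeta\in C_c^\infty$ take $v=A^{-1}\zeta\in H^2\cap L^\infty$. Then $g'(U)v\in H^1$, so $v\in H^3$. By dominated convergence, the function $P$ associated with $U+\tau v$ is differentiable in $H^1$ at $\tau=0$, with derivative $\zeta/2$. Optimality gives
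$$\int\big(\nabla P\cdot\nabla\zeta+g'(U)P\zeta-\rho\zeta\big)=\int(\rho+\beta P)A^{-1}\zeta.$$
As $\beta P\in L^1$, this is \eqref{EL} with $Q=A^{-1}(\rho+\beta P)\geq0$. In particular
\begin{equation}\label{boot}
0\leq P\leq K_a\rho+K_a^2\rho+K_a^2(\beta P),\qquad\beta P\leq CP^2.
\end{equation}
Since $n\leq8$, the kernel of $K_a^2$ is in $L^r$ for $1\leq r<2$, and $P\in H^1\subset L^{8/3}$. Three applications of Young's inequality in \eqref{boot} give $P\in L^q$, first for $2\leq q<4$, then for $2\leq q<\infty$, and finally for $q=\infty$. Thus $Q\in L^2\cap L^\infty$ too.

In both cases $U=(-\Delta+V)^{-1}(\rho+kP)$ with $V=\int_0^1g'(\tau U)\,d\tau$, so $U$ is nonnegative and bounded. The space $H^m\cap L^\infty$ is an algebra, and is stable under composition with smooth functions vanishing at $0$. The equations then give the last claim by induction on $m$.
\end{proof}

The next lemma is the key point. It says that the structure \eqref{gauss} of the source is inherited by the maximizer.

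\begin{lem}\label{split}
For every maximizer there are nonnegative $P_i\in H^2$ with $\sum_iP_i=P$ and
\begin{equation}\label{id1}
\nabla U=-\frac12\sum_i(x-y_i)P_i.
\end{equation}
If $k=2$, there are also nonnegative $Q_i\in H^2$ with $\sum_iQ_i=Q$ and
\begin{equation}\label{id2}
\nabla P=-\frac12\sum_i(x-y_i)Q_i.
\end{equation}
Setting $L_j=P_j$ if $k=1$ and $L_j=P_j+Q_j$ if $k=2$, the numbers $\kappa_{ij}=\int\rho_iL_j$ satisfy $\kappa_{ij}=\kappa_{ji}\geq0$.
\end{lem}
\begin{proof}
We use the commutation rule
\begin{equation}\label{comm}
A\big[(x-y_i)w\big]=(x-y_i)Aw-2\nabla w.
\end{equation}
For $k=1$ set $P_i=A^{-1}\rho_i$. Then $\kappa_{ij}=\int\rho_iA^{-1}\rho_j$ is symmetric and nonnegative, and $|x|P_i\in L^2$ because $0\leq P_i\leq K_a\rho_i$. Differentiating \eqref{state} gives $A\nabla U=\nabla(\rho+P)$. On the other hand \eqref{gauss} and \eqref{comm} give $A[(x-y_i)P_i]=-2\nabla(\rho_i+P_i)$. The two sides of \eqref{id1} are thus $L^2$ functions with the same image under $A$, and they coincide.

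For $k=2$ consider $S=A^{-1}\beta A^{-1}$ on $L^2$. It is self-adjoint, nonnegative and positivity preserving. It is also compact, since $\beta$ is bounded and tends to $0$ at infinity. Hence $\|S\|$ is an eigenvalue with an eigenfunction $\psi\geq0$. By \eqref{EL}, the positive function $w=AP$ satisfies $(1-S)w=(1+A^{-1})\rho$. Testing with $\psi$ we find
$$(1-\|S\|)\int w\psi=\int\psi\,(1+A^{-1})\rho>0,$$
and so $\|S\|<1$. We may then define
$$w_i=\sum_{l\geq0}S^l(1+A^{-1})\rho_i,\qquad P_i=A^{-1}w_i,\qquad Q_i=w_i-\rho_i.$$
The functions $P_i$ and $Q_i$ are nonnegative, add up to $P$ and $Q$, and solve
$$AP_i=\rho_i+Q_i,\qquad AQ_i=\rho_i+\beta P_i.$$
The symmetry of $\kappa_{ij}$ follows from
$$\kappa_{ij}=\big\langle(1+A^{-1})\rho_i,\,(1-S)^{-1}(1+A^{-1})\rho_j\big\rangle-\langle\rho_i,\rho_j\rangle.$$

We check that $|x|P$ and $|x|Q$ are in $L^2$. For $r\geq1$ the weight $\omega=\min(1+|x|,r)$ satisfies $\omega(x)\leq\omega(x')(1+|x-x'|)$. Hence $\|\omega K_av\|_2\leq C\|\omega v\|_2$ uniformly in $r$, and \eqref{boot} gives $\|\omega P\|_2\leq C+C\|\omega\beta P\|_2$. Since $C\beta\leq1/2$ outside a fixed ball, $\|\omega P\|_2$ stays bounded as $r\to\infty$. The same follows for $Q\leq K_a(\rho+\beta P)$.

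The fields $Y=\nabla U+\frac12\sum(x-y_i)P_i$ and $Z=\nabla P+\frac12\sum(x-y_i)Q_i$ are therefore in $L^2$. Differentiating the equations for $U$ and $P$ gives
$$A\nabla U=\nabla\rho+2\nabla P,\qquad A\nabla P=\nabla\rho+\nabla Q+\beta\nabla U,$$
while \eqref{gauss} and \eqref{comm} give
\begin{align*}
A\big[(x-y_i)P_i\big]&=-2\nabla(\rho_i+P_i)+(x-y_i)Q_i,\\
A\big[(x-y_i)Q_i\big]&=-2\nabla(\rho_i+Q_i)+\beta(x-y_i)P_i.
\end{align*}
Summing, we get $AY=Z$ and $AZ=\beta Y$. Hence $Z=SZ$, which forces $Z=0$ and then $Y=0$.
\end{proof}

The first consequence is that the new problem reduces to the old one when the points lie in $\R^d$.

\begin{lem}\label{reduce}
Suppose that all the $y_i$ are in $\R^d$, and let $\nu=\sum m_i\delta_{y_i}$. Then the restriction $\phi$ of a maximizer to $\R^d$ solves $-\Delta\phi+g(\phi)=\nu*\gamma_1$, and
$$M_k(\y)=(4\pi)^kE_g(\nu*\gamma_1).$$
\end{lem}
\begin{proof}
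Write $x=(x',z)\in\R^d\times\R^{2k}$. For smooth functions, let $Dv=w$ mean $\nabla_zv=-\frac12zw$. In that case $v$ depends only on $x'$ and $s=|z|^2$, and $w=-4\partial_sv$. The $z$-components of \eqref{gauss}, \eqref{id1} and \eqref{id2} read
$$D\rho=\rho,\qquad DU=P,\qquad DP=Q\quad(\text{the last one for }k=2).$$
On $\{z=0\}$ we thus have $\nabla_zU=0$ and $\Delta_zU=-kP$, and \eqref{state} becomes the equation for $\phi$. Since $\phi\in H^1(\R^d)$, it follows that
$$E_g(\nu*\gamma_1)=\int_{\R^d}\ell(x',0)\,dx',\qquad\text{where }\ell=\rho U-\frac12|\nabla U|^2-\Phi(U).$$
The operator $D$ obeys the product and chain rules, and direct differentiation shows that $D(\nabla v\cdot\nabla w)=\nabla Dv\cdot\nabla w+\nabla v\cdot\nabla Dw-Dv\,Dw$. Therefore
$$D\ell=\rho(U+P)-\nabla U\cdot\nabla P+\tfrac12P^2-g(U)P$$
and, for $k=2$,
$$D^2\ell=\rho(U+2P+Q)-|\nabla P|^2-\nabla U\cdot\nabla Q+2PQ-g'(U)P^2-g(U)Q.$$
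Testing \eqref{state} with $P$ if $k=1$, and with $Q$ if $k=2$, we obtain $\int_{\R^n}D^k\ell=J_k(U,\y)$. On the other hand, for a.e.\ $x'$,
$$\int_{\R^{2k}}D^k\ell\,dz=\pi^k\int_0^\infty s^{k-1}(-4\partial_s)^k\ell\,ds=(4\pi)^k\ell(x',0).$$
Here the boundary terms at infinity vanish along a sequence, because $\ell$ and $D\ell$ are integrable on $\R^n$. Integrating in $x'$ ends the proof.
\end{proof}

The second consequence is a formula for the forces. Let $\sigma_d$ be the area of the unit sphere of $\R^d$.

\begin{lem}\label{force}
Let $\y(\tau)$ be a Lipschitz curve in $(\R^n)^N$ and $r_{ij}=|y_i-y_j|$. For a.e.\ $\tau$, and for any maximizer at $\y(\tau)$,
\begin{equation}\label{deriv}
\frac d{d\tau}M_k(\y(\tau))=-\frac12\sum_{i<j}\kappa_{ij}\,r_{ij}\,\dot r_{ij}.
\end{equation}
If $k=1$, then moreover $\kappa_{ij}\leq8\pi\,m_im_j\,\sigma_d^{-1}r_{ij}^{-d}$.
\end{lem}
\begin{proof}
Set $B=U$ if $k=1$ and $B=U+P$ if $k=2$, and let $L=\sum L_j$. By Lemma \ref{split}, $\nabla B=-\frac12\sum(x-y_j)L_j$. When $U$ is kept fixed, a variation $\dot\rho$ of $\rho$ produces the variation $-\dot\rho/k$ of $P$. The variation of $J_1$ is then $\int\dot\rho\,(U+P)$, and that of $J_2$ is $\int\dot\rho\,(U+2P+AP-\rho)$. Both are equal to $\int\dot\rho\,(B+L)$. Since $\nabla_{y_i}\rho=-\nabla\rho_i=\frac12(x-y_i)\rho_i$, we get
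$$\nabla_{y_i}J_k(U,\y)=\int\rho_i\Big(\nabla B+\frac12(x-y_i)L\Big)=-\frac12\sum_j\kappa_{ij}(y_i-y_j).$$
Fix a time at which $\y(\cdot)$ and $M_k(\y(\cdot))$ are differentiable, and a maximizer $U$ at that time. The function $J_k(U,\y(\cdot))$ touches $M_k(\y(\cdot))$ from below there, so their derivatives agree. The symmetry of $\kappa_{ij}$ gives \eqref{deriv}.

For $k=1$, the operator $A^{-1}$ is dominated by the convolution with the Newtonian kernel of $\R^{d+2}$, which is $|x|^{-d}/(2\pi\sigma_d)$. This kernel is superharmonic, and $\rho_i$ is radial around $y_i$ with mass $4\pi m_i$. Hence $\kappa_{ij}\leq(4\pi)^2m_im_jr_{ij}^{-d}/(2\pi\sigma_d)$.
\end{proof}

We are ready to answer our question. For a $1$-Lipschitz map $t$, let
$$I(\nu,t)=\frac1{2\sigma_d}\iint\Big(\int_{|t(x)-t(y)|}^{|x-y|}r^{1-d}\,dr\Big)\nu(dx)\,\nu(dy)\in[0,+\infty]$$
be the increase of the Coulomb energy, the inner integral being $0$ when $x=y$.

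\begin{teo}\label{main}
Let $T$ be the congestion cost, let $\nu\in\pical(\R^d)$ have compact support and let $t:\spt\nu\to\R^d$ be $1$-Lipschitz.
\begin{enumerate}
\item[(a)] If $t$ is realizable in $\R^{d+2}$, which is always true for $d\leq2$, then
$$R(\nu)\leq R(t_\sharp\nu)\leq R(\nu)+I(\nu,t).$$
The same holds for every $R_\lambda$.
\item[(b)] If $d\leq4$ and $(f^*)'$ is concave on $(0,+\infty)$, then $R(\nu)\leq R(t_\sharp\nu)$ with no further assumption on $t$.
\end{enumerate}
\end{teo}
\begin{proof}
For (a), we claim that
\begin{equation}\label{smeared}
E_g(\nu*\gamma_\ve)\leq E_g\big((t_\sharp\nu)*\gamma_\ve\big)\leq E_g(\nu*\gamma_\ve)+I(\nu,t)
\end{equation}
for every regular $g$ and every $\ve>0$. The substitution $\phi(x)=\ve^{1-d/2}\tilde\phi(x/\sqrt\ve)$ replaces $g$ by another regular function and multiplies all terms by the same factor, so we may take $\ve=1$.

If $\nu$ has finite support, we integrate \eqref{deriv}, with $k=1$, along a motion realizing $t$. At both endpoints $M_1=4\pi E_g$ by Lemma \ref{reduce}. Since $\dot r_{ij}\leq0$, the two bounds on $\kappa_{ij}$ give the two inequalities.

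For a general $\nu$, we apply this to the empirical measure $\nu_N$ of $N$ independent samples from $\nu$ and take expectations. Almost surely $\nu_N*\gamma_1\to\nu*\gamma_1$ and $(t_\sharp\nu_N)*\gamma_1\to(t_\sharp\nu)*\gamma_1$ in $L^2$, with uniformly bounded norms. The expectation of $I(\nu_N,t)$ is at most $I(\nu,t)$. Letting $N\to\infty$ proves \eqref{smeared}.

By Lemma \ref{approx}(b), \eqref{smeared} also holds for $g=h_c$ with $c\geq0$. We let $\ve\to0$ by Lemma \ref{approx}(a) and conclude by Lemma \ref{dual}.

For (b), the map $t$ is realizable in $\R^{2d}\subset\R^{d+4}$. The same argument with $k=2$ gives the first inequality in \eqref{smeared} for every concave regular $g$, and hence for $g=h$. Since $R=E_h$, it only remains to let $\ve\to0$.
\end{proof}

\begin{cor}
Let $d=2$. For every $f$ the functional $R$ is concentration-penalizing, while
$$\nu\mapsto R(\nu)+\frac1{4\pi}\iint\log|x-y|\,\nu(dx)\,\nu(dy)$$
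is concentration-preferring within the class of compactly supported measures of finite logarithmic energy. Moreover, among all curves $\Sigma$ of given length, the segment minimizes $\inf\{T(\mu,\nu)+F(\mu):\spt\nu\subset\Sigma\}$.
\end{cor}
\begin{proof}
The first two claims are the two inequalities in Theorem \ref{main}(a). For the third, every measure on a curve is the image of a measure on the segment under the arclength parametrization.
\end{proof}

\begin{rem}
The constant $1/4\pi$ cannot be lowered when $f^*$ has polynomial growth. Take $\nu$ uniform on the unit disc, so that $R(\nu)<+\infty$, and $t(x)=\theta x$. The test function $\frac1{2\pi}\min(\log_+(1/|x|),\log(1/\theta))$ gives $R(t_\sharp\nu)\geq\frac1{4\pi}\log(1/\theta)-C=I(\nu,t)-C$, with $C$ independent of $\theta\in(0,1)$.
\end{rem}

\section{An Example: Thomas--Fermi Molecules}\label{sec4}

We now take
\begin{itemize}
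\item $d=3$ and $f(u)=C_0u^{5/3}$, where $u$ is the electron density and $C_0>0$;
\item $\nu=\sum m_i\delta_{y_i}$, where the $y_i$ are the distinct positions of nuclei with charges $m_i$, in units such that $\sum m_i=1$.
\end{itemize}
The electronic energy $e_\lambda(\y)$ is the infimum of
$$\int f(u)-\sum_i\int\frac{m_i\,u(x)}{4\pi|x-y_i|}\,dx+\frac12\iint\frac{u(x)u(x')}{4\pi|x-x'|}\,dx\,dx'$$
over $0\leq u\in L^{5/3}$ with $\int u\leq\lambda$. The total energy is
$$\E_\lambda(\y)=e_\lambda(\y)+\sum_{i<j}\frac{m_im_j}{4\pi|y_i-y_j|}.$$
The conjecture in \cite{Lie81} is that both conclusions below hold without any assumption of realizability.

\begin{teo}\label{TF}
Let $\y$ and $\y'$ be two configurations with $|y_i'-y_j'|\leq|y_i-y_j|$ for all $i,j$, and set $t(y_i)=y_i'$.
\begin{enumerate}
\item[(i)] If $t$ is realizable in $\R^5$, then for every $\lambda>0$
$$\E_\lambda(\y')\geq\E_\lambda(\y)\qquad\text{and}\qquad e_\lambda(\y')\leq e_\lambda(\y).$$
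This is always the case if $N\leq6$, or if one of the two configurations is planar.
\item[(ii)] If $t$ is realizable in $\R^3$, then $\E_\lambda(\y')-\E_\lambda(\y)$ is nonincreasing in $\lambda$.
\end{enumerate}
\end{teo}
\begin{proof}
Let $C_\ve$ be the sum of the Coulomb self-energies of the measures $m_i\gamma_\ve$, which depends neither on $\y$ nor on $\lambda$. Expanding $T$ as a Coulomb energy we see that
\begin{equation}\label{renorm}
R_\lambda(\nu*\gamma_\ve)-C_\ve\to\E_\lambda(\y)\qquad\text{as }\ve\to0.
\end{equation}
Indeed, the interactions between different nuclei converge, $|x|^{-1}*\gamma_\ve-|x|^{-1}\to0$ in $L^{5/2}$, and almost optimal densities are uniformly bounded in $L^{5/3}$. By \eqref{smeared} with $g=h_c$, Lemma \ref{dual} and \eqref{renorm}, we get $0\leq\E_\lambda(\y')-\E_\lambda(\y)\leq I(\nu,t)$. Since $I(\nu,t)$ is the increase of the nuclear repulsion, these are the inequalities in (i).

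For the two special cases, consider the contracting motion $(y_i\cos\theta,\,y_i'\sin\theta)\in\R^6$, $0\leq\theta\leq\pi/2$, after translating so that $y_N=y_N'=0$. If one configuration is planar, it takes place in a five-dimensional subspace. If $N\leq6$, let $X_\theta$ be the matrix whose columns are the first $N-1$ points. The columns of $(X_\theta^TX_\theta)^{1/2}$, together with the origin, form a congruent configuration in $\R^{N-1}\subset\R^5$. It is Lipschitz in $\theta$, because the map $X\mapsto(X^TX)^{1/2}$ is Lipschitz \cite{AraYam}. In both cases rigid motions of $\R^5$ join the endpoints to $\y$ and $\y'$.

For (ii), fix $\ve$ and write $b(c)=E_{h_c}(\nu*\gamma_\ve)$ and $\tilde b(c)=E_{h_c}((t_\sharp\nu)*\gamma_\ve)$, which are finite. We claim that $\tilde b-b$ is nondecreasing. Let $0<c_1<c_2$. The function $h$ is convex, and it remains so after the first step in the proof of Lemma \ref{approx}(b). In the second step we may therefore use regular majorants of the form
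$$g_l(p)=\chi(p-c_l)+\eta p,\qquad l=1,2,$$
where $\eta>0$ and $\chi$ is smooth, convex and zero on $(-\infty,-c_1]$. This form is preserved by the scaling to $\ve=1$. By Lemma \ref{reduce} and \eqref{deriv}, the claim follows if, for points in $\R^3$ and $k=1$, the coefficients $\kappa_{ij}$ for $g_2$ are at least those for $g_1$.

Let $U_1$ and $U_2$ be corresponding maximizers. We show that $U_2-c_2\leq U_1-c_1$. Otherwise $U_2-U_1$, which vanishes at infinity, has a maximum larger than $c_2-c_1$ at some point $(x',z)$, and there $g_2(U_2)>g_1(U_1)$. If $z=0$, this contradicts the equations on $\R^3$ given by Lemma \ref{reduce}. If $z\neq0$, the identity $\nabla_zU=-\frac12zP$ shows that the two functions $P$ agree at this point. Then \eqref{state} gives $\Delta(U_2-U_1)>0$ there, again a contradiction. By the convexity of $\chi$ we conclude that $g_2'(U_2)\leq g_1'(U_1)$. Since $\kappa_{ij}=\int\rho_iA^{-1}\rho_j$ is nonincreasing in the potential, the claim is proved.

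Now let $\lambda_1<\lambda_2$ and $c,c'>0$. We have
$$\big(\tilde b(c)-c\lambda_2\big)+\big(b(c')-c'\lambda_1\big)\leq R_{\lambda_1}\big((t_\sharp\nu)*\gamma_\ve\big)+R_{\lambda_2}(\nu*\gamma_\ve).$$
For $c\geq c'$ this follows from Lemma \ref{dual} and $c\lambda_2+c'\lambda_1\geq c\lambda_1+c'\lambda_2$. For $c<c'$ it follows from Lemma \ref{dual} and $\tilde b(c)+b(c')\leq\tilde b(c')+b(c)$. Taking the supremum over $c$ and $c'$ and using \eqref{renorm}, we obtain $\E_{\lambda_2}(\y')+\E_{\lambda_1}(\y)\leq\E_{\lambda_1}(\y')+\E_{\lambda_2}(\y)$, which is (ii).
\end{proof}

\begin{rem}
Theorem \ref{TF} does not prove the whole conjecture. For an arbitrary contraction of $\R^3$ the motion \eqref{leap} takes place in $\R^6$, so we would need $k=2$. But $(f^*)'$ is here a multiple of the convex function $p^{3/2}$. The coefficient $\beta$ in \eqref{EL} then has the wrong sign, and our proof that $\kappa_{ij}\geq0$ fails. For $f(u)=u^m$ with $m\geq2$ the sign is the right one, which is why Theorem \ref{main}(b) covers all contractions of $\R^3$.
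\end{rem}

\end{document}
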